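# Minimax Regret for Online Tracking of Polynomially Growing References

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the bounded-reference assumption of online tracking can be relaxed. The plant is known and controllable, and the disturbances are bounded and adversarial. The reference comes from an unknown linear generator of known order and spectral radius at most one. The benchmark is the best stable linear policy. The regret is governed by the degree $d$ at which $r_{k+1}-Ar_k$ grows.

For one known positive definite quadratic cost, regret $\mathcal O(\log^2T)$ is achievable for every $d$ if the horizon $T$ is announced. If $T$ is only an upper bound on the horizon, this remains true for $d=0$. For $d\ge1$, however, the minimax regret becomes $\Theta(T^{\max\{d,2s-1\}})$, with an explicit integer $s\le d$. In particular, a ramp can force linear regret. For polynomial references with $s=d$, we find the exact leading constant when $d\ge2$ or when there are no disturbances. For adversarial convex costs with quadratic upper and lower growth, we prove regret $\mathcal O(T^{2d+1/2})$, which is tight for nonzero polynomial references.

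## 1 Introduction

Steps, ramps and parabolas are the standard test signals of tracking control. Of these, only the step is bounded. Adib Yaghmaie & Modares (2023) give an $\mathcal O(\sqrt T)$ regret bound for tracking the bounded output of an unknown linear generator under adversarial disturbances. They leave the removal of the boundedness assumption open, in their Remark 2 and in their conclusion.

When the reference grows, so does the effort needed to follow it. Part of the effort spent at any moment pays off only later, and a policy selected in hindsight can save that part just before the run ends. A time-invariant linear policy can do so only by drifting slowly over the whole run. The question is whether an online controller can match this drift without knowing when the run ends.

In this paper, we answer this question for every controllable plant, every positive definite quadratic cost and every generator with spectral radius at most one. Let $d$ be the growth degree of $r_{k+1}-Ar_k$, the part of the reference's motion that the plant does not produce by itself. Against a stable linear benchmark class with nonempty interior, and with a positive disturbance bound, the minimax regret is as follows.

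| Costs | Horizon | $d=0$ | $d\ge1$ |
|---|---|---|---|
| One known quadratic | $T$, announced | $\mathcal O(\log^2T)$ | $\mathcal O(\log^2T)$ |
| One known quadratic | unknown, at most $T$ | $\mathcal O(\log^2T)$ | $\Theta(T^{\max\{d,2s-1\}})$ |
| Adversarial convex, quadratic growth | $T$, announced | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{2d+1/2})$ |

The integer $s\le d$ is computed from the Riccati solution and the reference, and $s=d$ for fully actuated plants. The last row is tight for nonzero polynomial references.

The second row is the main result. It shows that boundedness of $r_k$ can be replaced by boundedness of $r_{k+1}-Ar_k$. Within this class of generators, no weaker condition gives sublinear regret at an unknown horizon. The first two rows also give a polynomial separation between known and unknown horizons. For the plant $x_{k+1}=u_k$, the ramp $r_k=k$ and unit weights, the minimax regret in the second row is

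$$\Big(\tfrac12e^{-4\pi/(3\sqrt3)}+o(1)\Big)T.$$

## 2 Related works

In this section, we review the closest results and the ideas that we borrow.

### 2.1 Tracking and regulation with regret guarantees

**Online tracking:** Abbasi-Yadkori et al. (2014), Adib Yaghmaie & Modares (2023) and Tsiamis et al. (2024) assume a bounded target. The last of these obtains logarithmic regret for quadratic costs and a time-invariant generator. Treating $r_{k+1}-Ar_k$ as a disturbance in the error dynamics is standard. It does not settle even the case $d=0$, because the benchmark still has access to the unbounded generator state.

**Online regulation:** Agarwal et al. (2019) apply gradient descent to disturbance-action policies, and Kumar et al. (2023) remove the memory truncation. Foster & Simchowitz (2020) reduce known quadratic costs to regression with delayed feedback. Our Theorems 3 and 4 adapt these methods. Xu (2026) relates control with globally Lipschitz costs to learning with switching costs, and obtains $\mathcal O(\log T)$ regret for strongly convex costs by covering the feedback gains. The explicit rates there concern benchmark trajectories that stay a bounded distance apart, which fails here.

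### 2.2 Optimality without a fixed horizon

**Overtaking optimality:** Artstein & Leizarowitz (1985) and Leizarowitz (1986) study infinite-horizon quadratic tracking. Bernhard (2017) proves that a time-invariant tracker is strongly optimal for bounded generator states, and that it approximates finite-horizon optima for arbitrary generators. This tracker is our nominal policy, and the boundary-term identity of Lemma 2 is classical. To our knowledge, the minimax regret caused by that boundary term has not been determined before.

**Anytime regret:** In prediction with expert advice, an unknown horizon changes only the constant in the regret (Luo & Schapire, 2014; Harvey et al., 2020). Here it changes the order of growth. Our lower bound uses a random horizon, whose law is modeled on the usual near-extremizers of Hardy's inequality.

## 3 Tracking Problem with a Growing Reference

*Notations and preliminaries:* We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $M^*$ for the conjugate transpose. We set $\deg0=-\infty$. The constants $C$, $\tau_0$ and $\theta\in(0,1)$ may increase from line to line. They, and all asymptotic notation, may depend on the plant, the reference and the constants in the assumptions. They do not depend on the horizon, the disturbance sequence or the benchmark policy.

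**Definition 1** *(Agarwal et al., 2019) Let $0<\gamma<1$. The set $\mathcal K$ consists of the gains $K$ with $\|K\|\le\kappa$ and $\|A_K^j\|\le\kappa^2(1-\gamma)^j$ for all $j\ge0$, where $A_K=A+BK$.*

### 3.1 Dynamical system and reference signal

The plant and the generator are

$$x_{k+1}=Ax_k+Bu_k+w_k,\quad x_0=0,\qquad z_{k+1}=Sz_k,\quad r_k=Fz_k,\tag{1}$$

with $x_k,r_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $z_k\in\mathbb R^p$. Assumptions 1–3 hold throughout.

**Assumption 1 (dynamical system)** *The pair $(A,B)$ is known and controllable, and $\mathcal K$ has nonempty interior.*

**Assumption 2 (disturbance)** *The sequence $w$ is fixed in advance and satisfies $|w_k|\le\kappa_w$.*

**Assumption 3 (reference signal)** *The pair $(S,F)$ is observable, and $S$ has spectral radius at most one. Of the generator, the controller knows only $p$. It observes $x_k$ and $r_k$ before choosing $u_k$.*

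**Definition 2** *The defect of the reference is $q_k=r_{k+1}-Ar_k$. Its degree $d$ is the smallest integer $d\ge0$ with $|q_k|=\mathcal O(k^d)$.*

Let $\mathcal Z$ be the space of scalar sequences $k\mapsto l^\top z_k$. It is finite-dimensional and shift invariant. It is therefore the direct sum of a space of exponentially decaying sequences and the space of all real sequences

$$\sum_{\omega\in\mathcal M}f_\omega(k)\,\omega^k,\qquad \deg f_\omega<p_\omega,\tag{2}$$

for a finite subset $\mathcal M$ of the unit circle and integers $p_\omega\ge1$. We call vector sequences of this form *persistent*, and extend them to negative $k$ by the same formula.

**Lemma 1** *The values $r_0,\dots,r_{2p-1}$ determine the whole reference and the space $\mathcal Z$.*

*Proof:* See Appendix A.

### 3.2 Costs and regret

Let $e_k=x_k-r_k$ and $c(e,u)=e^\top Qe+u^\top Ru$, where $Q,R\succ0$ are known. A *linear policy* is $u_k=Kx_k+Lz_k$, with $K\in\mathcal K$ and $L$ arbitrary. This is the benchmark class of Adib Yaghmaie & Modares (2023). For stage costs $c_k$, define

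$$J_\tau=\sum_{k=0}^\tau c_k(e_k,u_k),\qquad \mathrm{Reg}_\tau=J_\tau(\text{algorithm})-\inf_{K,L}J_\tau(K,L).$$

**Assumption 4 (adversarial costs)** *Each $c_k$ is convex, is revealed after $u_k$ is chosen, and satisfies $c/\kappa_c-\kappa_c\le c_k\le\kappa_cc+\kappa_c$ for a fixed $\kappa_c\ge2$.*

*Problem 1:* Determine the following quantities. Each infimum is over possibly randomized algorithms that know $T$.

- $\mathfrak R_T^{\rm fix}=\inf\sup_w\mathbb E\,\mathrm{Reg}_T$, with $c_k=c$.
- $\mathfrak R_T^{\rm stop}=\inf\sup_{w,\ \tau\le T}\mathbb E\,\mathrm{Reg}_\tau$, with $c_k=c$.
- $\mathfrak R_T^{\rm cvx}=\inf\sup_{w,(c_k)}\mathbb E\,\mathrm{Reg}_T$, under Assumption 4.

**Remark 1** *The costs $c_k=c\,\mathbb I_{k\le\tau}$ satisfy the cost assumption of Adib Yaghmaie & Modares (2023). Hence lower bounds on $\mathfrak R^{\rm stop}_T$ also apply to their online protocol with known $T$.*

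## 4 Properties of Linear and Online Policies

### 4.1 The boundary term

Let $P$ be the stabilizing solution of the Riccati equation $P=Q+A^\top PA_*$, where

$$\Sigma=R+B^\top PB,\qquad K_*=-\Sigma^{-1}B^\top PA,\qquad A_*=A+BK_*.$$

Put $B_*=B\Sigma^{-1/2}$ and $H_j=A_*^jB_*$. The *nominal trajectory* $(\bar x,\bar u)$ solves equation 1 with $w=0$ and

$$\bar u_k=K_*\bar x_k+\Sigma^{-1}B^\top h_{k+1},\qquad h_k=\sum_{j\ge0}(A_*^\top)^jQr_{k+j}.$$

Let $\bar e_k=\bar x_k-r_k$ and $\bar y_k=(\bar e_k,\bar u_k)$. The costate is $\lambda_k=h_{k+1}-P\bar x_{k+1}$.

The *deviation* of a trajectory is $\delta_k=(\xi_k,\eta_k)=(x_k-\bar x_k,u_k-\bar u_k)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of the quadratic form $c$, and $\|\delta\|_\tau^2=\sum_{k=0}^\tau c(\delta_k)$. Define the *correction* $v_k=v(\delta)_k=\Sigma^{1/2}(\eta_k-K_*\xi_k)$. Completing the square gives

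$$\xi_{k+1}=A_*\xi_k+B_*v_k+w_k,\qquad c(\delta_k)=|v_k|^2+|\xi_k|_P^2-|\xi_{k+1}-w_k|_P^2.\tag{3}$$

**Lemma 2** *For $c_k=c$, the cost $J_\tau$ equals a quantity independent of the inputs plus*

$$\Phi_\tau(\delta)=\|\delta\|_\tau^2+2\lambda_\tau^\top\xi_{\tau+1}.\tag{4}$$

*The sequences $\bar y$ and $\lambda$ are persistent up to $\mathcal O(\theta^k)$. Their degrees are at most $d$, and equal $d$ if $d\ge1$.*

*Proof:* See Appendix B.

### 4.2 The best linear policy

Let $\mathcal V$ be the space of persistent solutions $(\xi,\eta)$ of $\xi_{k+1}=A\xi_k+B\eta_k$, with arbitrary initial state. The disturbance response of a gain $K\in\mathcal K$ is

$$b_k^K=\begin{bmatrix}I\\K\end{bmatrix}\sum_{j=1}^kA_K^{j-1}w_{k-j},\qquad |b_k^K|\le C\sup_j|w_j|.$$

**Lemma 3** *The deviation of a linear policy has the form $a+g+b^K$, with $a\in\mathcal V$. For $\tau\ge\tau_0$,*

$$\|a\|_\tau\le\Big(1+\frac C{\sqrt\tau}\Big)\|a+g\|_\tau,\qquad \max_{0\le k\le\tau+1}|a_k|\le\frac{C\|a\|_\tau}{\sqrt\tau},\qquad |g_k|\le C\theta^k\|a+g\|_\tau.$$

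*Conversely, for all $a\in\mathcal V$ and $K\in\mathcal K$, some $L$ gives such a deviation with $|g_k|\le C\theta^k(1+|a_0|)$.*

*Proof:* See Appendix C.

For the rest of this section, let $d\ge1$. The next definition measures how much of the boundary term a slow drift can reach.

**Definition 3** *Write $\lambda_k=\sum_{\zeta\in\mathcal M}\lambda^\zeta(k)\zeta^k+\mathcal O(\theta^k)$, with polynomials $\lambda^\zeta$. Let $G_{\omega i}=\frac1{i!}\sum_{j\ge0}(-j)^i\omega^{-j}H_j$. The effective degree is*

$$s=\max\Big(\{0\}\cup\{\deg(G_{\omega i}^*\lambda^\zeta)-i:\ \zeta,\omega\in\mathcal M,\ 0\le i<p_\omega\}\Big).$$

*We put $\alpha=2s-1$.*

Clearly $s\le d$. If $B$ has rank $n$, then $G_{\omega0}=(I-\bar\omega A_*)^{-1}B_*$ is onto, so $s=d$.

Let $\beta_{\zeta\omega i}\in\mathbb C^m$ be the coefficient of $k^{s+i}$ in $G_{\omega i}^*\lambda^\zeta(k)$. On $\mathbb C^m$-valued polynomials of degree less than $p_\omega$, with the $L^2[0,1]$ norm, define the functionals

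$$\ell_{\zeta\omega}(f)=\sum_{i<p_\omega}\beta_{\zeta\omega i}^*f^{(i)}(1).$$

Let

$$\chi_\tau=\sum_\omega\Big\|\sum_\zeta\bar\zeta^{\,\tau}\ell_{\zeta\omega}\Big\|^2,\qquad \bar\chi=\sum_{\zeta,\omega}\|\ell_{\zeta\omega}\|^2.$$

Thus $\chi_\tau$ is a finite trigonometric sum in $\tau$ with mean $\bar\chi$.

**Lemma 4** *As $\tau\to\infty$, uniformly in $w$,*

$$\inf_{K,L}\Phi_\tau\ge-(\chi_\tau+o(1))\tau^\alpha-C\kappa_w\tau^d.$$

*If $w=0$ and $s\ge1$, then $\inf_{K,L}\Phi_\tau=-(\chi_\tau+o(1))\tau^\alpha$.*

*Proof:* See Appendix D.

### 4.3 The best online policy for a random horizon

Call $\phi$ *admissible* if it is smooth and nonincreasing on $[0,1]$, equals $1$ near $0$, and is a positive multiple of $(1-t)^{2d+4}$ near $1$. Extend it by zero and put $\rho=-\phi'$. Draw $\tau$ with $\mathbb P(\tau\ge k)=\phi(k/T)$, independently of everything else. Define

$$D_\zeta(t)=\sum_{i<p_\zeta}(-1)^i\beta_{\zeta\zeta i}\big(t^{s+i}\rho(t)\big)^{(i)},\qquad I(\phi)=\int_0^1\frac{\sum_\zeta|D_\zeta(t)|^2}{\phi(t)}\,dt.$$

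**Lemma 5** *Fix an admissible $\phi$. As $T\to\infty$, uniformly over all deviations with $w=0$,*

$$\mathbb E\,\Phi_\tau(\delta)\ge-(I(\phi)+o(1))T^\alpha.$$

*Proof:* See Appendix E.

The following lemma is the key step. It says that an online policy always captures strictly less of the boundary term than the benchmark does.

**Lemma 6** *Let $s\ge1$, and define*

$$\Pi_\zeta(x)=\sum_{i<p_\zeta}\beta_{\zeta\zeta i}\,x(x-1)\cdots(x-i+1),\qquad \underline\chi=\alpha\sum_\zeta|\Pi_\zeta(s-1)|^2.$$

*Then $\underline\chi<\bar\chi$. Moreover, $I(\phi)/\int_0^1t^\alpha\rho\,dt\to\underline\chi$ along a sequence of admissible functions.*

*Proof:* See Appendix F.

## 5 Online tracking algorithms and their regret

### 5.1 The algorithm

All our upper bounds use the following procedure, with different choices of $v_k$.

---

**Algorithm 1** Nominal tracking with a correction

1. For $k<2p$, apply $u_k=K_*x_k$ and record $r_k$.
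2. Recover the reference by Lemma 1. Compute $h$, $\lambda$, $\mathcal V$ and the constants that depend on them.
3. For $k\ge2p$, choose $v_k$ and apply $u_k=K_*x_k+\Sigma^{-1}B^\top h_{k+1}+\Sigma^{-1/2}v_k$.

---

Line 1 corresponds to fixed corrections $v_0,\dots,v_{2p-1}$. By equation 3, they contribute $\mathcal O(\theta^k)$ to the deviation.

### 5.2 Regret analysis

**Theorem 1 (unknown horizon)** *If $d\ge1$ and $\kappa_w>0$, then*

$$\mathfrak R_T^{\rm stop}=\Theta\big(T^{\max\{d,\,2s-1\}}\big).$$

*The lower bound holds even if the reference is known in advance. If $s\ge1$, a lower bound of order $T^{2s-1}$ holds with $w=0$.*

*Proof:* See Appendix G.

**Theorem 2 (exact constants)** *Let $r$ be a polynomial of degree $N-1$, and suppose $s=d\ge1$. Put*

$$\beta=\lim_{k\to\infty}k^{-d}B_*^\top(I-A_*^\top)^{-1}\lambda_k,\qquad \sigma=|\beta|^2>0,\qquad \vartheta=\arcsin\frac{\sqrt{2d-1}}N.$$

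*If $d\ge2$ or $\kappa_w=0$, then*

$$\lim_{T\to\infty}\frac{\mathfrak R_T^{\rm stop}}{T^{2d-1}}=\sigma N^2e^{-(\pi+2\vartheta)\tan\vartheta}.\tag{5}$$

*Under the same condition, with the infimum over algorithms that are given no bound on the horizon,*

$$\inf\ \limsup_{\tau\to\infty}\ \frac{\sup_w\mathbb E\,\mathrm{Reg}_\tau}{\tau^{2d-1}}=\sigma(N^2-2d+1).\tag{6}$$

*If $d=1$ and $\kappa_w>0$, both constants remain lower bounds.*

*Proof:* See Appendix H.

The next result shows that the obstruction needs both an unbounded defect and an unknown horizon.

**Theorem 3 (polylogarithmic regret)** *For every $d$ and $T\ge2$, $\mathfrak R_T^{\rm fix}\le C\log^2T$. If $d=0$, then also $\mathfrak R_T^{\rm stop}\le C\log^2T$.*

*Proof:* See Appendix I.

For adversarial costs, announcing the horizon does not prevent polynomial regret.

**Theorem 4 (convex costs)** *For every $d$, $\mathfrak R_T^{\rm cvx}=\mathcal O(T^{2d+1/2})$. If $r$ is a nonzero polynomial, then $\mathfrak R_T^{\rm cvx}=\Theta(T^{2d+1/2})$.*

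*Proof:* See Appendix J.

## 6 Examples

### 6.1 A ramp

Take $x_{k+1}=u_k$, $Q=R=1$ and $r_k=k$. Then $\Sigma=2$, $\lambda_k=(k+1)/2$, $\sigma=1/8$, $N=2$ and $\vartheta=\pi/6$. Lemma 4 and Theorem 2 give the following asymptotic regrets.

| Controller | Worst regret up to time $T$ |
|---|---|
| Nominal tracker | $T/2$ |
| Best controller with no horizon bound | $3T/8$ |
| Best controller given the bound $T$ | $\frac12e^{-4\pi/(3\sqrt3)}T\approx0.0445\,T$ |

The benchmark policies that force these regrets have uniformly bounded feedforward gains, since their corrections are affine in $k/\tau$ with bounded coefficients, up to a transient.

### 6.2 The double integrator

Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$. With $B=I$, this is the plant simulated by Adib Yaghmaie & Modares (2023). The ramp $r_k=(k,1)$ has $d=0$ and admits polylogarithmic regret. The ramp $r_k=(0,k)$ has $d=s=1$, so $\mathfrak R^{\rm stop}_T$ is linear.

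Now take $B=(0,1)^\top$, $Q=I$, $R=1$ and $r_k=(k^{d+2},(k+1)^{d+2}-k^{d+2})$, whose defect has degree $d\ge1$. Let $\Delta$ and $\nabla$ be the forward and backward differences. Equation 7 below and $\bar e^{(2)}=\Delta\bar e^{(1)}$ give

$$\lambda^{(1)}-\Delta\nabla\lambda^{(1)}=-\nabla\lambda^{(2)}.$$

So the two coordinates of $\lambda$ have degrees $d-1$ and $d$. The vector $G_{10}$ is a nonzero equilibrium state, hence a multiple of $(1,0)$. Therefore $s=d-1$, and the exponents in Theorem 1 for $d=1,2,3,4,5$ are $1,2,3,5,7$. Both terms of the maximum are needed.

### 6.3 An exponential reference

Without the spectral radius condition, an unbounded defect need not force large regret. Take $x_{k+1}=u_k+w_k$, $Q=R=1$ and $r_k=z_k=2^k$. Write $u_k=\frac252^k+\eta_k$. Up to terms independent of $\eta$, the cost is

$$\sum_{k<\tau}(\eta_k+w_k)^2+\sum_{k\le\tau}\eta_k^2+\mathcal L(\eta),\qquad \mathcal L(\eta)=\tfrac452^\tau\eta_\tau-\tfrac{12}5\sum_{k<\tau}2^k\eta_k.$$

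A linear policy has $\eta_k=a2^k+\mathcal O(1+|a|)$ for some scalar $a$, and $\mathcal L((2^k)_k)=4/5$. For large $\tau$, its value is therefore at least

$$\tfrac14a^24^\tau-C(1+|a|)2^\tau\ge-C2^\tau.$$

The constant choice $\eta_k=M$ has value $-\frac85M2^\tau+\mathcal O(\tau)$. For large $M$, its regret tends to $-\infty$ uniformly in $w$. On this plant, the reference $2^k$ thus admits bounded anytime regret, while the reference $k$ does not.

## 7 Conclusion

For controllable plants, generators of spectral radius at most one and a known positive definite quadratic cost, sublinear regret at an unknown horizon under adversarial disturbances is possible exactly when $r_{k+1}-Ar_k$ is bounded. In all other such cases we have found the minimax exponent.

Our constants depend on the instance, and we do not claim that the rate $\log^2T$ is optimal. We have not determined the constant in Theorem 2 for $d=1$ with disturbances, the convex-cost lower bound for oscillating references, or the rates for general exponentially growing references.

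## A Proof of Lemma 1

Choose any scalars $a_i$ with $r_{k+p}=\sum_{i<p}a_ir_{k+i}$ for $0\le k<p$. They exist by the Cayley–Hamilton theorem. The residual of this relation satisfies the order-$p$ characteristic recurrence of $S$ and vanishes at the first $p$ times. It therefore vanishes at all times. By observability, $\mathcal Z$ is spanned by the forward shifts of the coordinates of $r$. ∎

## B Proof of Lemma 2

We have $\Sigma\bar u_k=B^\top(h_{k+1}-PA\bar x_k)$ and $h_k=Qr_k+A_*^\top h_{k+1}$. Together with the Riccati equation, these give

$$B^\top\lambda_k=R\bar u_k,\qquad A^\top\lambda_k=A_*^\top h_{k+1}-(P-Q)\bar x_k=\lambda_{k-1}+Q\bar e_k.\tag{7}$$

Hence $\langle\bar y_k,\delta_k\rangle=\lambda_k^\top(\xi_{k+1}-w_k)-\lambda_{k-1}^\top\xi_k$. Since $\xi_0=0$,

$$\sum_{k\le\tau}\langle\bar y_k,\delta_k\rangle=\lambda_\tau^\top\xi_{\tau+1}-\sum_{k\le\tau}\lambda_k^\top w_k.\tag{8}$$

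Expanding $c(\bar y_k+\delta_k)$ proves equation 4.

Exponentially stable filters preserve the property of being persistent up to $\mathcal O(\theta^k)$, and they do not raise the degree. Put $\tilde h_k=h_k-Pr_k$. Using $P-Q=A_*^\top PA$, we get

$$\tilde h_k=A_*^\top(\tilde h_{k+1}+Pq_k),\qquad \bar u_k=K_*\bar e_k+\Sigma^{-1}B^\top(\tilde h_{k+1}+Pq_k),\qquad \bar e_{k+1}=A\bar e_k+B\bar u_k-q_k.$$

So $\tilde h$, $\bar y$ and $\lambda_k=\tilde h_{k+1}-P\bar e_{k+1}$ are stable filters of $q$, up to decaying terms. Their degrees are at most $d$.

Conversely, the last identity expresses $q$ through finitely many shifts of $\bar y$, and equation 7 expresses $\bar y$ through shifts of $\lambda$. So neither degree is smaller than $d$ when $d\ge1$. ∎

## C Proof of Lemma 3

Write a persistent sequence in the rescaled form $f_k=\sum_\omega f_\omega(k/\tau)\omega^k$. Use Riemann sums for the diagonal terms and summation by parts for the cross terms. Since all norms on polynomials of bounded degree are equivalent, this gives

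$$\sum_{k=0}^\tau|f_k|^2=(\tau+\mathcal O(1))\sum_\omega\|f_\omega\|_{L^2[0,1]}^2.\tag{9}$$

The bound on $\max|a_k|$ follows.

With $w=0$, a linear policy's trajectory is a stable filter of $Lz$. It is thus an element of $\mathcal V$ plus a decaying sequence. The same holds for the nominal trajectory, whose persistent part we call $\bar a$. Subtracting gives $a+g$.

The sequence $g$ satisfies a monic scalar recurrence of order $n_0=2n+p$. Its roots are eigenvalues of $A_K$, eigenvalues of $A_*$, stable eigenvalues of $S$, or zero. The corresponding companion matrices lie in a compact set on which the spectral radius is bounded away from one. Cauchy's formula for their powers gives, uniformly in $K$ and $L$,

$$|g_k|\le C\theta^k\max_{j<n_0}|g_j|\le C\theta^k\big(\|a+g\|_\tau+\tau^{-1/2}\|a\|_\tau\big).$$

Writing $c(a_k)=\langle a_k,a_k+g_k\rangle-\langle a_k,g_k\rangle$, we obtain

$$\|a\|_\tau^2\le\|a\|_\tau\|a+g\|_\tau+C\tau^{-1/2}\|a\|_\tau\big(\|a+g\|_\tau+\tau^{-1/2}\|a\|_\tau\big).$$

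For large $\tau$, this proves the first bound and then the third.

For the converse, let $(x^\circ,u^\circ)=\bar a+a$. The coordinates of $u^\circ-Kx^\circ$ lie in $\mathcal Z$, so this sequence equals $Lz$ for some $L$. The resulting disturbance-free state is $x_k^\circ-A_K^kx_0^\circ$, which gives the bound on $g$. ∎

## D Proof of Lemma 4

The map $a\mapsto v(a)$ is a bijection from $\mathcal V$ onto the persistent $\mathbb R^m$-valued sequences. Its inverse is given by $\xi_{k+1}=\sum_{j\ge0}H_jv_{k-j}$.

Write $v_k=\sum_\omega f_\omega(k/\tau)\omega^k$ and $\|f\|^2=\sum_\omega\|f_\omega\|_{L^2}^2$. Equations 3 and 9 give $\|a\|_\tau^2=(\tau+\mathcal O(1))\|f\|^2$. Expanding $f_\omega(1-j/\tau)$ at $1$ gives

$$\xi_{\tau+1}=\sum_\omega\omega^\tau\sum_{i<p_\omega}\tau^{-i}G_{\omega i}f_\omega^{(i)}(1).$$

By Definition 3,

$$\lambda_\tau^\top\xi_{\tau+1}=\tau^s\sum_{\zeta,\omega}(\bar\zeta\omega)^\tau\ell_{\zeta\omega}(f_\omega)+\mathcal O(\tau^{s-1}\|f\|).$$

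Complexification does not change the norm of a real functional. The squared norm of $a\mapsto\lambda_\tau^\top\xi_{\tau+1}$ with respect to $\|\cdot\|_\tau$ is therefore

$$\Gamma_\tau=(\chi_\tau+o(1))\tau^\alpha.$$

Now let $\delta=a+g+b^K$ be the deviation of a linear policy. By Lemma 3, for some $\Gamma'_\tau=\Gamma_\tau+o(\tau^\alpha)$,

$$|\lambda_\tau^\top\xi_{\tau+1}|\le\sqrt{\Gamma'_\tau}\,\|a+g\|_\tau+C\kappa_w\tau^d\le\sqrt{\Gamma'_\tau}\,\|\delta\|_\tau+C\kappa_w\tau^d.$$

The last step uses $\sqrt{\tau\Gamma'_\tau}\le C\tau^s\le C\tau^d$. Minimizing equation 4 over $\|\delta\|_\tau$ proves the inequality.

Finally, let $w=0$ and $s\ge1$. The minimizer $a$ of $\Phi_\tau$ on $\mathcal V$ has $\Phi_\tau(a)=-\Gamma_\tau$ and $\|a\|_\tau^2=\Gamma_\tau$. Hence $|a_0|\le C\tau^{s-1}$. Lemma 3 realizes $a$ by a linear policy with $|g_k|\le C\tau^{s-1}\theta^k$. Adding $g$ changes $\Phi_\tau$ by $o(\tau^\alpha)$. ∎

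## E Proof of Lemma 5

**The linear term.** Let $\phi_k=\phi(k/T)$ and $\mu(x)=\phi(x/T)-\phi((x+1)/T)$, so that $\mathbb P(\tau=k)=\mu(k)$. By equation 3,

$$\mathbb E\,\lambda_\tau^\top\xi_{\tau+1}=\sum_{k<T}\Lambda_k^\top v_k,\qquad \Lambda_k=\sum_{j\ge0}\mu(k+j)H_j^\top\lambda_{k+j}.$$

Admissibility gives $|\phi^{(l)}|\le C\sqrt\phi$ for $l\le d+2$, where constants may now depend on $\phi$. Since $\phi$ is nonincreasing,

$$|\mu^{(l)}(x)|\le CT^{-1-l}\sqrt{\phi_k}\qquad(x\ge k,\ l\le d+1),$$

$$\mu^{(l)}(k)=T^{-1-l}\big(\rho^{(l)}(k/T)+\mathcal O(\sqrt{\phi_k}/T)\big)\qquad(l\le d).$$

In particular, $|(\mu\lambda^\zeta)^{(d+1)}|\le CT^{-2}\sqrt{\phi_k}$ on $[k,\infty)$. The decaying part of $\lambda$ contributes $\mathcal O(\theta^T\sqrt{\phi_k})$ to $\Lambda_k$, because $\mu$ vanishes on $[0,T/C]$. Taylor expansion of $\mu\lambda^\zeta$ at $k$ now gives

$$\Lambda_k=\sum_\zeta\zeta^k\sum_{i\le d}(-1)^i\big(\mu\,G_{\zeta i}^*\lambda^\zeta\big)^{(i)}(k)+\mathcal O(T^{-2}\sqrt{\phi_k}).$$

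For $i<p_\zeta$, the polynomial $G_{\zeta i}^*\lambda^\zeta$ is $\beta_{\zeta\zeta i}k^{s+i}$ plus lower terms. For $i\ge p_\zeta$, its degree is less than $s+i$. Therefore

$$\Lambda_k=T^{s-1}\Big(\sum_\zeta\zeta^kD_\zeta(k/T)+\mathcal O(\sqrt{\phi_k}/T)\Big),\qquad |\Lambda_k|^2\le CT^{\alpha-1}\phi_k.\tag{10}$$

**The quadratic term.** Fix $\epsilon\in(0,1)$ and a large integer $n_1$. If $\tau\ge n_1$, some $k\in(\tau-n_1,\tau]$ has $|\xi_k|_P^2\le C\|\delta\|_\tau^2/n_1$. Summing equation 3 up to $k-1$ gives

$$\sum_{j\le\tau-n_1}|v_j|^2\le(1+C/n_1)\|\delta\|_\tau^2.$$

This is trivial for $\tau<n_1$. Also $\sum_{j\le\tau}|v_j|^2\le C\|\delta\|_\tau^2$. Choose $n_1$ with $(1+C/n_1)^{-1}\ge1-\epsilon$, and mix the two lower bounds on $\|\delta\|_\tau^2$ with weights $1-\epsilon$ and $\epsilon$. This yields

$$\mathbb E\|\delta\|_\tau^2\ge\sum_{k<T}W_k|v_k|^2,\qquad W_k=(1-\epsilon)^2\phi_{k+n_1}+\epsilon\phi_k/C.$$

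**Minimization.** Minimizing over each $v_k$ gives $\mathbb E\,\Phi_\tau\ge-\sum_{k<T}|\Lambda_k|^2/W_k$.

By equation 10, the indices $k>(1-\epsilon^2)T$ contribute at most $C\epsilon T^\alpha$ to this sum. For the other indices, $W_k\ge(1-\epsilon)^2\phi_k$ when $T$ is large. The cross terms with different $\zeta$ are negligible by summation by parts. These indices therefore contribute at most $(1-\epsilon)^{-2}(I(\phi)+o(1))T^\alpha$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

## F Proof of Lemma 6

**Strict inequality.** Since $s\ge1$, some $\beta_{\zeta\omega i}$ is nonzero. The functionals $f\mapsto f^{(i)}(1)$, $i<p_\omega$, are independent, so $\bar\chi>0$. It now suffices to prove that

$$\alpha|\Pi_\zeta(s-1)|^2<\|\ell_{\zeta\zeta}\|^2\quad\text{whenever }\Pi_\zeta\ne0.$$

Let $\nu=\deg\Pi_\zeta$. Then $\beta_{\zeta\zeta\nu}\ne0$, so $s+\nu\le\deg\lambda^\zeta<p_\zeta$. In particular $s-1<p_\zeta$ and $p_\zeta\ge\nu+2$.

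For $b\in\mathbb C^m$ and $0\le j<p_\zeta$, we have $\ell_{\zeta\zeta}(bt^j)=\Pi_\zeta(j)^*b$. Since $\int_0^1t^{2s-2}dt=1/\alpha$, the restriction of $\ell_{\zeta\zeta}$ to the subspace $\{bt^{s-1}\}$ has squared norm $\alpha|\Pi_\zeta(s-1)|^2$.

If this were the full squared norm, the Riesz representer of $\ell_{\zeta\zeta}$ would be some $bt^{s-1}$. Testing it against monomials would give

$$(j+s)\Pi_\zeta(j)=b,\qquad j=0,\dots,p_\zeta-1.$$

The polynomial $(x+s)\Pi_\zeta(x)-b$ would then have degree exactly $\nu+1$ and at least $\nu+2$ zeros. This is impossible.

**The test functions.** Let $\phi^0$ be smooth, positive and nonincreasing on $[0,\infty)$, equal to $1$ near $0$ and to $t^{-\alpha}$ for $t\ge2$. Let $\phi^1$ be admissible and equal to $1$ on $[0,1/2]$. For small $\epsilon$, put $\phi(t)=\phi^0(t/\epsilon)\,t^\alpha\phi^1(t)/\phi^2(t)$ for $t\ge1/2$, and $\phi(t)=\phi^0(t/\epsilon)$ for $t\le1/2$. Here $\phi^2$ is a fixed smooth positive function that equals $t^\alpha$ near $1/2$ and is constant near $1$. Choose it equal to $t^\alpha$ except so close to $1$ that $\phi^1/\phi^2$ is nonincreasing. This is possible because the logarithmic derivative of $\phi^1$ tends to $-\infty$ there.

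Then $\phi$ is admissible. It equals $\epsilon^\alpha t^{-\alpha}$ on $[2\epsilon,1/2]$, and it is $\epsilon^\alpha$ times a fixed function on $[1/2,1]$.

On $[2\epsilon,1/2]$ we have $\rho=\alpha\epsilon^\alpha t^{-2s}$. The identity

$$(-1)^i(t^{i-s})^{(i)}=(s-1)(s-2)\cdots(s-i)\,t^{-s}$$

gives $D_\zeta=\alpha\epsilon^\alpha t^{-s}\Pi_\zeta(s-1)$ there. By scaling, the two remaining intervals contribute $\mathcal O(\epsilon^\alpha)$ to each integral below. Thus

$$I(\phi)=\epsilon^\alpha\big(\alpha\underline\chi\log(1/\epsilon)+\mathcal O(1)\big),\qquad \int_0^1t^\alpha\rho\,dt=\epsilon^\alpha\big(\alpha\log(1/\epsilon)+\mathcal O(1)\big).$$

Let $\epsilon\to0$. ∎

## G Proof of Theorem 1

**Upper bound.** Run Algorithm 1 with $v_k=0$. Its deviation is bounded, so $\Phi_\tau\le C\tau^d$. Lemma 4 gives $\mathrm{Reg}_\tau\le C(\tau^d+\tau^\alpha)$ for $\tau\ge\tau_0$. For smaller $\tau$, the regret is at most the algorithm's cost, which is $\mathcal O(1)$.

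**Lower bound of order $T^\alpha$.** We may assume that the algorithm has finite expected costs. Since $\Phi_\tau$ is convex, replacing a random deviation by its mean cannot increase $\mathbb E\,\Phi_\tau$. The mean solves the disturbance-free dynamics whenever $\mathbb Ew_k=0$ for all $k$. Hence Lemma 5 applies to randomized algorithms, and to centered random disturbances.

Let $s\ge1$ and $w=0$. Summation by parts gives $\mathbb E[\chi_\tau\tau^\alpha]=(\bar\chi\int t^\alpha\rho+o(1))T^\alpha$. Lemmas 4 and 5 then give, for every algorithm,

$$\mathbb E\,\mathrm{Reg}_\tau\ge\Big(\bar\chi\int_0^1t^\alpha\rho\,dt-I(\phi)-o(1)\Big)T^\alpha.\tag{11}$$

By Lemma 6, the constant is positive for some admissible $\phi$.

**Lower bound of order $T^d$.** It remains to treat $\alpha<d$. Fix an admissible $\phi$. Let all coordinates of all $w_k$ be independent and uniform on $\{\pm\epsilon\}$, with $0<\epsilon\le\kappa_w/\sqrt n$. By Lemma 5, every algorithm has $\mathbb E\,\Phi_\tau\ge-CT^\alpha$.

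Choose $K_0$ in the interior of $\mathcal K$. For $1\le i\le m$, obtain $K_i\in\mathcal K$ by slightly changing entry $(i,1)$ of $K_0$. We claim that

$$\|\lambda\|_\circ=\max_{i\le m,\ j\le n}\big\|\lambda^\top(A_{K_i}^j-A_{K_0}^j)\big\|_\infty$$

is a norm. Indeed, for $\lambda\ne0$, controllability gives a smallest $j<n$ with $\lambda^\top A^jB\ne0$. Then $\lambda^\top A_K^{j+1}=\lambda^\top A^{j+1}+\lambda^\top A^jBK$ for every $K$, so $\|\lambda\|_\circ>0$.

Use Lemma 3 with $a=0$ and $K=K_i$. The resulting policy satisfies

$$\Phi_\tau\le C+C\epsilon^2T+2X_i,\qquad X_i=\lambda_\tau^\top\sum_{j\le\tau}A_{K_i}^jw_{\tau-j},$$

with $C$ independent of $\epsilon$. Given $\tau$, each $X_i$ is centered, so $\mathbb E\min(X_0,X_i)=-\frac12\mathbb E|X_0-X_i|$. The expected absolute value of a sum with independent signs is at least its largest coefficient in absolute value. Therefore $\mathbb E[\min_iX_i\mid\tau]\le-\epsilon\|\lambda_\tau\|_\circ/2$.

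Since $\lambda$ has degree $d$, summation by parts gives $\mathbb E|\lambda_\tau|^2\ge T^{2d}/C$. Also $|\lambda_\tau|\le CT^d$, so $\mathbb E|\lambda_\tau|\ge T^d/C$. Altogether,

$$\mathbb E\,\mathrm{Reg}_\tau\ge\epsilon T^d/C-C\epsilon^2T-CT^\alpha-C.$$

For a small fixed $\epsilon$, this is of order $T^d$. ∎

## H Proof of Theorem 2

Here $\mathcal M=\{1\}$, $p_1=N\ge d+1$ and $\ell_{11}(f)=\beta^\top f(1)$. The orthonormal Legendre polynomials on $[0,1]$ have squared values $2j+1$ at $1$, and $\sum_{j<N}(2j+1)=N^2$. Hence

$$\chi_\tau=\bar\chi=\sigma N^2,\qquad \underline\chi=\sigma\alpha,\qquad I(\phi)=\sigma\int_0^1t^{\alpha+1}\rho^2/\phi\,dt.$$

Both upper bounds below use deterministic corrections of size $\mathcal O(T^{d-1})$ up to time $T$. For these, Line 1 of Algorithm 1 changes $\Phi_\tau$ by $\mathcal O(T^{\alpha/2})$. The disturbances change it by $\mathcal O((\kappa_w+\kappa_w^2)T^d)$. Both changes, and the disturbance term in Lemma 4, are $o(T^\alpha)$ when $d\ge2$ or $\kappa_w=0$. Both lower bounds use $w=0$.

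**Equation 6.** Suppose an algorithm's limit superior is less than $\bar C$. Since $\tau\ge T/C$, equation 11 gives

$$\bar C\int t^\alpha\rho\ge\bar\chi\int t^\alpha\rho-I(\phi).$$

Lemma 6 yields $\bar C\ge\sigma(N^2-\alpha)$.

Conversely, take $v_k=-\alpha k^{d-1}\beta$. For $w=0$, we have $\|\delta\|_\tau^2\sim\alpha\sigma\tau^\alpha$ and $2\lambda_\tau^\top\xi_{\tau+1}\sim-2\alpha\sigma\tau^\alpha$. Lemma 4 gives the matching bound.

**An auxiliary function.** Put $\nu=\alpha/(2\tan\vartheta)$ and

$$\Psi(x)=e^{-\alpha x/2}\,\frac{\cos(\nu x-\vartheta)}{\cos\vartheta}.$$

Then

$$\Psi''+\alpha\Psi'+\tfrac14\alpha N^2\Psi=0,\qquad \Psi(0)=1,\qquad \Psi'(x)=-\frac{\nu e^{-\alpha x/2}\sin\nu x}{\cos^2\vartheta}.$$

So $\Psi$ decreases to its first zero at $x_*=(\pi/2+\vartheta)/\nu$. Let $t_*=e^{-x_*}$. The right side of equation 5 equals $\sigma N^2t_*^\alpha$.

**Lower bound in equation 5.** For $\phi=\psi^2$, integration by parts turns the constant in equation 11 into

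$$\sigma\int_0^1\big(\alpha N^2t^{\alpha-1}\psi^2-4t^{\alpha+1}\psi'^2\big)\,dt.\tag{12}$$

Take $\psi=1$ on $[0,t_*]$ and $\psi(t)=\Psi(\log(t/t_*))$ on $[t_*,1]$. On the second interval,

$$4(t^{\alpha+1}\psi')'=-\alpha N^2t^{\alpha-1}\psi,\qquad \psi'(t_*)=\psi(1)=0.$$

That interval therefore contributes zero, and expression 12 equals $\sigma N^2t_*^\alpha$.

To obtain admissible functions, approximate $-\psi'$ in $L^2$ by smooth nonnegative functions of integral one that vanish near $0$ and equal $(1-t)^{d+1}$ near $1$. The squares of their integrals over $[t,1]$ are admissible, and expression 12 converges along them.

**Upper bound in equation 5.** The function $U=-2\Psi'/\Psi$ satisfies $U(0)=0$ and

$$2U'=U^2-2\alpha U+\alpha N^2\quad\text{on }[0,x_*).$$

Fix $t_0\in(t_*,1)$. Let $f=0$ on $[0,t_0]$ and $f(t)=t^{d-1}U(\log(t/t_0))$ on $[t_0,1]$. This function is Lipschitz. Play $v_k=-T^{d-1}f(k/T)\beta$.

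With $t=\tau/T$, this correction produces the state $\xi_{\tau+1}=-T^{d-1}(f(t)G_{10}\beta+\mathcal O(1/T))$. Equation 3 and Lemma 4 give, uniformly in $\tau\le T$,

$$\frac{\mathrm{Reg}_\tau}{\sigma T^\alpha}\le\int_0^tf^2-2t^df(t)+N^2t^\alpha+o(1).$$

For $t\le t_0$, the main term is at most $N^2t_0^\alpha$. For $t>t_0$, its derivative is $t^{\alpha-1}(U^2-2\alpha U-2U'+\alpha N^2)=0$. Let $T\to\infty$ and then $t_0\downarrow t_*$. ∎

## I Proof of Theorem 3

We first show how Algorithm 1 imitates a linear policy.

**Lemma 7** *Let $\tau_0\le\tau\le T$ and $D\ge1$. Suppose a linear policy has deviation $\delta=a+g+b^K$ with $\|\delta\|_\tau\le CD\sqrt\tau$. Let $\hat\delta$ be the deviation of Algorithm 1 with $v_k=v(a+b^K)_k$. Then $|a_k|,|\hat\delta_k|\le CD$ for $k\le\tau$, and $|\hat\delta_k-\delta_k|\le D/T$ for $C\log T\le k\le\tau$.*

*Proof:* Lemma 3 gives $|a_k|\le CD$ and $|g_k|\le CD\sqrt T\theta^k$. So the corrections of $\hat\delta$ are $\mathcal O(D)$, and they differ from those of $\delta$ by at most $CD\sqrt T\theta^k$. Apply the stable recursion in equation 3. ∎

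**A finite set of experts.** Let $E_\tau$ be the infimum of $\|\delta\|_\tau$ over linear policies. Lemma 3 with $a=0$ gives $E_\tau\le C\sqrt\tau$. Apply Lemma 7 with $D=1$ to a policy with $\|\delta\|_\tau^2\le E_\tau^2+1$. We obtain a pair $(K,a)$ whose corrections are bounded by a constant $C_1$ up to time $\tau$, and for which

$$\|a\|_{\tau_0}\le C,\qquad \|\hat\delta\|_\tau^2\le E_\tau^2+C\log T.$$

For $k\le T$, the map $(K,a)\mapsto v(a+b^K)_k$ is $CT^p$-Lipschitz. For $a$, this follows from equation 2. For $K$, it follows from

$$A_K^j-A_{K'}^j=\sum_{i<j}A_K^{j-1-i}B(K-K')A_{K'}^i.$$

Hence a fixed net of at most $T^C$ pairs approximates all these corrections to within $1/T$. Treat each pair as an expert, and project its suggested correction onto the ball of radius $C_1+1$. For every $w$ and $\tau\in[\tau_0,T]$, some expert has $\|\delta\|_\tau^2\le E_\tau^2+C\log T$.

**Competing with the experts.** We follow the reduction of Foster & Simchowitz (2020). Let $n_T=\lceil C\log T\rceil$ and $o_k=\sum_{j<n_T}H_j^\top Pw_{k+j}$. Summing equation 3 gives

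$$\|\delta\|_\tau^2=\sum_{k\le\tau}\Big(|v_k|^2+2v_k^\top\sum_{j\le\tau-k}H_j^\top Pw_{k+j}\Big)-|\xi_{\tau+1}|_P^2+(\text{terms independent of }v).$$

Replacing the inner sum by $o_k$ changes it by $\mathcal O(\theta^{\tau-k}+\theta^{n_T})$. For bounded corrections, it follows that

$$\|\delta\|_\tau^2=\sum_{k\le\tau}|v_k+o_k|^2+(\text{terms independent of }v)+\mathcal O(1).$$

On a fixed ball, these squared losses are $\eta_0$-exp-concave for a constant $\eta_0>0$. For such losses, the exponentially weighted average of $N_0$ experts has regret at most $\eta_0^{-1}\log N_0$ at every time (Cesa-Bianchi & Lugosi, 2006, Section 3.3).

The vector $o_k$ is known at time $k+n_T$. Run one copy of this method on each residue class modulo $n_T$. The resulting deviation is bounded and satisfies

$$\|\delta\|_\tau^2\le E_\tau^2+C\log^2T,\qquad \tau_0\le\tau\le T.$$

**The boundary term.** Consider a linear policy whose deviation has norm $X\ge E_\tau$. Lemma 3 gives $|\xi_{\tau+1}|\le C(1+X/\sqrt\tau)$. Since $X^2\ge E_\tau^2+(X-E_\tau)^2$ and $E_\tau\le C\sqrt\tau$, minimizing over $X-E_\tau$ gives

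$$\Phi_\tau\ge E_\tau^2-C|\lambda_\tau|-C|\lambda_\tau|^2/\tau.$$

The algorithm therefore satisfies

$$\mathrm{Reg}_\tau\le C\log^2T+C|\lambda_\tau|+C|\lambda_\tau|^2/\tau.\tag{13}$$

For $\tau<\tau_0$ its regret is $\mathcal O(1)$. If $d=0$, then $\lambda$ is bounded, which proves the bound on $\mathfrak R_T^{\rm stop}$.

Now let $d$ be arbitrary and let the horizon $T$ be announced. By controllability, we can add inputs in the last $n$ steps that move $\xi_{T+1}$ by $-\epsilon\lambda_T$. They change each of the last $n$ deviations by at most $C\epsilon|\lambda_T|$. This increases $\Phi_T$ by at most

$$C\epsilon|\lambda_T|+(C\epsilon^2-2\epsilon)|\lambda_T|^2.$$

For a small fixed $\epsilon$ and large $T$, equation 13 becomes $\mathrm{Reg}_T\le C\log^2T-|\lambda_T|^2/C$. ∎

## J Proof of Theorem 4

**Upper bound.** Put $D=T^d$. By Assumption 4 and convexity, each $c_k$ is $\mathcal O(D^2)$ and $\mathcal O(D)$-Lipschitz on balls of radius $\mathcal O(D)$ about the origin.

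A linear policy with $a=0$ from Lemma 3 costs at most $CTD^2$. By the lower bound in Assumption 4, every policy that costs no more has $\|\delta\|_T\le CD\sqrt T$. By Lemma 7 and $c_k\ge-\kappa_c$, imitating such a policy adds at most $CD^2\log T$ to its cost.

Consider parameters $Y=(a,M_1,\dots,M_T)$, with $a\in\mathcal V$, and set

$$v_k(Y)=v(a)_k+\sum_{j=1}^kM_jw_{k-j},\qquad \|Y\|^2=\frac{\|a\|_T^2}T+\sum_jj^2\|M_j\|_F^2.$$

Lemma 3 and the Cauchy–Schwarz inequality give $|v_k(Y)|\le C\|Y\|$. The imitations have $M_j=\Sigma^{1/2}(K-K_*)A_K^{j-1}$, so they lie in a ball of radius $CD$.

Let $\delta(Y)$ be the deviation of Algorithm 1 with corrections $v_k(Y)$. The losses $Y\mapsto c_k(\bar y_k+\delta_k(Y))$ are convex and $CD$-Lipschitz on this ball. For $G$-Lipschitz convex losses on a convex set of diameter $D_0$, projected subgradient descent with step $T^{-1/2}$ has regret $\mathcal O((D_0^2+G^2)\sqrt T)$ (Zinkevich, 2003). Here this is $\mathcal O(D^2\sqrt T)$.

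Play $v_k(Y_k)$, where $Y_k$ is the current iterate. The iterates move by at most $CD/\sqrt T$ per step. By equation 3, the actual deviation differs from $\delta_k(Y_k)$ by at most

$$\sum_{j\ge1}C\theta^jjD/\sqrt T\le CD/\sqrt T.$$

This adds $\mathcal O(D^2\sqrt T)$ to the cost and proves the upper bound.

**Lower bound.** Let $r$ be a nonzero polynomial and $w=0$. Put $\nu_k=(1+c(\bar y_k))/16$. By Lemma 2, $\nu_k$ is bounded above and below by positive multiples of $(1+k)^{2d}$. Choose $a\in\mathcal V$ with $v(a)_k=k^dv^\circ$, where $v^\circ\ne0$ is so small that

$$k^{2d}/C\le c(a_k)\le\nu_k/4.$$

With independent uniform signs $\varsigma_k$, define the convex costs

$$c_k(\bar y_k+\delta)=c(\bar y_k)+2\langle\bar y_k,\delta\rangle+\max\{c(\delta),\ \nu_k+\varsigma_k\langle a_k,\delta\rangle\}.$$

At $y=\bar y_k+\delta$, we have $0\le c_k(y)-c(y)\le2\nu_k$, and the difference is positive only if $c(\delta)\le4\nu_k$. In that case $16\nu_k\le1+2c(y)+8\nu_k$. Hence $c\le c_k\le2c+1$, and Assumption 4 holds.

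Let $J^0=\sum_{k\le T}(c(\bar y_k)+\nu_k)$. By equation 8, the middle terms of the costs sum to $2\lambda_T^\top\xi_{T+1}$.

For any algorithm, $\delta_k$ is independent of $\varsigma_k$, so each maximum with $k<T$ has expectation at least $\nu_k$. At $k=T$, we use

$$c(\delta_T)+2\lambda_T^\top(A\xi_T+B\eta_T)\ge-CD^2.$$

The algorithm's expected cost is thus at least $J^0-CD^2$.

Lemma 3 gives two linear policies with deviations $\pm a+\mathcal O(\theta^k)$. At $\pm a_k$, the maximum equals $\nu_k\pm\varsigma_kc(a_k)$. Their costs are therefore $J^0\pm\sum_k\varsigma_kc(a_k)+\mathcal O(D^2)$. Khintchine's inequality $\mathbb E|\sum_k\varsigma_kb_k|\ge(\frac12\sum_kb_k^2)^{1/2}$ now gives

$$\mathbb E\,\mathrm{Reg}_T\ge\Big(\tfrac12\sum_{k\le T}c(a_k)^2\Big)^{1/2}-CD^2\ge T^{2d+1/2}/C$$

for large $T$. ∎
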